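# THE NUMBER OF NODES IN NEURAL NETWORKS WITH GAUSSIAN ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

JANUARY, 2027

## ABSTRACT

We determine, up to lower order terms, how many nodes a Gaussian network on $\mathbb R^n$ with one shared matrix needs in order to approximate every continuous function as well as Gaussian-weighted polynomials of degree $k$ do. The answer is $\binom{k+n}{n}/\kappa_n$, where $\kappa_1=1$, $\kappa_2=2$ and $\kappa_n=n+1$ for $n\ge3$. For $n\ne2$ this gives the exact asymptotic network size for analytic functions and for band-limited signals. It also shows that, for forms in four or more variables, the maximal Waring rank is asymptotic to the generic rank as the degree grows.

## INTRODUCTION

Fang ([1]) proved that the networks $\sum_i c_i\exp(-(x-t_i)^TW_N(x-t_i))$ approximate every continuous function on a compact set, provided the least eigenvalue of $W_N$ tends to infinity. He suggested estimating the number of nodes through Shannon's sampling theorem, but gave no estimate. Density is now known for general radial activations ([2]) and for Gaussians of one fixed width ([3]). Orders of approximation are known for smooth and analytic functions ([4]) and for Besov and curvelet classes ([5],[6]). Sharp asymptotics have recently been found for univariate targets and some special multivariate ones ([7]).

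A standard way to count nodes is to let the centers coalesce. Then $\binom{k+n}{n}$ Gaussians reproduce, in the limit, a Gaussian times any polynomial of degree $k$ (see [4],[8],[9]). This spends one node on each coefficient, although a node has $n+1$ parameters. The algebraic counterpart is Waring's problem for forms of degree $k$ in $n+1$ variables. With a known list of exceptions, a *generic complex* form is a sum of $\lceil\binom{k+n}{n}/(n+1)\rceil$ powers of linear forms ([10]). Approximation, however, requires *every* target, *real* centers and control of the remainder. For every form, the best general bound known to me is essentially twice the generic one ([11]). For complex ternary forms the maximum is asymptotic to $k^2/4$, which is $3/2$ times the generic value ([12]).

In this paper we show that for $n\ge3$ there is asymptotically no loss: each node does the work of $n+1$ polynomial coefficients, for every target and every fixed matrix. We also prove that this cannot be improved, even with unrestricted centers and weights.

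Several ideas are borrowed. The use of double points and of specialization to a hyperplane comes from Terracini's lemma and the Horace method ([10]). The three-dimensional configuration was suggested by the theory of Gorenstein sets of points and their conormal modules ([13],[14],[15]), although our proof does not use that theory. The lower bound applies Warren's sign count ([16]) on a lattice, as in [17],[18].

## MAIN RESULTS

Let $\Pi_k=\Pi_k^n$ be the real polynomials of degree at most $k$ on $\mathbb R^n$, with $\Pi_k=\{0\}$ for $k<0$. Put

$$D_n(k)=\binom{k+n}{n},\qquad b_n=\frac{n(n+1)}2,\qquad \kappa_1=1,\quad\kappa_2=2,\quad\kappa_n=n+1\ \ (n\ge3).$$

For a symmetric positive definite matrix $W$ and $m\ge1$, let $\gamma_W(x)=\exp(-x^TWx)$ and

$$\Sigma_m(W)=\Big\{\sum_{i=1}^m c_i\gamma_W(x-t_i)\ \Big|\ c_i\in\mathbb R,\ t_i\in\mathbb R^n\Big\},\qquad \Sigma_m=\bigcup_W\Sigma_m(W).$$

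The uniform norm on a compact set $K$ is written $\|\cdot\|_K$. Distances are taken in this norm.

**Theorem 1.** *Let $k\ge0$ and $\kappa_n m\ge D_n(k+b_n)$. Then for every positive definite $W$, every compact $K\subset\mathbb R^n$ and every $f\in C(K)$,*

$$\inf_{g\in\Sigma_m(W)}\|f-g\|_K\ \le\ \inf_{p\in\Pi_k}\|f-\gamma_Wp\|_K. \tag{1}$$

*The centers may be confined to any neighborhood of the origin.*

By the Weierstrass theorem the right side of (1) tends to zero as $k\to\infty$. Taking $W=W_1$ therefore recovers the theorem of [1]. Theorem 3 will show that (1) fails when $\kappa_nm<D_n(k)$.

**Proof.** The idea is to find a small weighted set of points at which all moments vanish and the moment map is a submersion. Perturbing and rescaling this set then produces arbitrary moments.

A *configuration* of size $M$ is a list $Z=(c_1,\dots,c_M;a_1,\dots,a_M)$ of nonzero real weights and points of $\mathbb R^n$. Configurations of size $M$ form an open subset of $\mathbb R^{(n+1)M}$. Define a polynomial map $\Phi$, with values in the dual space $\Pi_k^*$, by

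$$\Phi(Z)p=\sum_i c_ip(a_i).$$

Its derivative sends $(\dot c,\dot a)$ to the functional $p\mapsto\sum_i\big(\dot c_ip(a_i)+c_i\dot a_i\cdot\nabla p(a_i)\big)$. The annihilator of the range of this derivative is therefore

$$N(Z)=\{p\in\Pi_k\mid p(a_i)=0\text{ and }\nabla p(a_i)=0\text{ for all }i\}.$$

Given a subspace $V\subset\Pi_k$, call $Z$ a *regular zero on $V$* if

$$\Phi(Z)|_V=0\qquad\text{and}\qquad N(Z)\cap V=\{0\}.$$

Let $M_n(k)$ be the least size of a regular zero on $\Pi_k^n$. For $k<0$ the empty configuration gives $M_n(k)=0$. Step 1 proves (1) for $m\ge M_n(k)$. The remaining steps prove

$$\kappa_nM_n(k)\le D_n(k+b_n). \tag{2}$$

*Step 1. From a regular zero to a network.* Let $Z$ be a regular zero on $\Pi_k$ of size $M$. The derivative of $\Phi$ at $Z$ is onto, so $\Phi$ maps a bounded neighborhood of $Z$ onto a neighborhood of $0$. Moreover $\Phi$ is linear in the weights. Hence there is a constant $C$ such that every $\lambda\in\Pi_k^*$ can be written as

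$$\lambda(p)=\sum_{i=1}^Mc_ip(a_i),\qquad |a_i|\le C,\qquad \sum_i|c_i|\le C\|\lambda\|. \tag{3}$$

Fix $p\in\Pi_k$ and let $0<\delta<1$. Apply (3) to the functional defined by $\lambda(y^\alpha)=\delta^{-|\alpha|}\partial^\alpha p(0)$ for $|\alpha|\le k$. Its norm is $O(\delta^{-k})$. The Taylor polynomial of degree $k$ of $\sum_ic_ie^{\delta a_i\cdot x}$ is then exactly $p$. Consequently

$$\Big|\sum_ic_ie^{\delta a_i\cdot x}-p(x)\Big|\le\sum_i|c_i|\,(C\delta|x|)^{k+1}e^{C|x|}\le C'\delta\,|x|^{k+1}e^{C|x|},$$

where $C'$ does not depend on $\delta$.

With $t_i=\frac\delta2W^{-1}a_i$, the function $\gamma_W(x)e^{\delta a_i\cdot x}$ is a constant multiple of $\gamma_W(x-t_i)$. Letting $\delta\to0$, we see that $\gamma_Wp$ is a uniform limit on $\mathbb R^n$ of members of $\Sigma_M(W)$ whose centers tend to $0$. This gives (1) for all $m\ge M$.

*Step 2. Dimensions one and two.* For $n=1$, take the points $i=0,\dots,k+1$ with weights $(-1)^i\binom{k+1}{i}$. This is a regular zero of size $k+2=D_1(k+1)$.

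For $n=2$, let $s=\lfloor k/2\rfloor+1$. Take the points $(i,j)$, $0\le i,j\le s$, with weights $(-1)^{i+j}\binom si\binom sj$. A monomial of degree at most $k$ has degree less than $s$ in one of the variables, so $\Phi(Z)=0$.

A polynomial in $N(Z)$ has $s+1$ double zeros on each of the $2s+2$ grid lines. Since $2s+2>k$, it vanishes on all these lines, and hence identically. The size is $(s+1)^2\le(k+4)^2/4\le D_2(k+3)/2$.

*Step 3. Dimension three.* Let $q=2s+1$ be the odd number in $\{k+4,k+5\}$. Regard $I=\{0,\dots,q-1\}$ both as a set of real numbers and as the vertex set of a regular $q$-gon. Call a three-element subset of $I$ *central* if each of the three arcs it cuts out has at most $s$ edges. Equivalently, its triangle contains the center of the polygon.

Each non-central triple is uniquely of the form $\{i,i+\alpha,i+\beta\}$ modulo $q$, with $1\le\alpha<\beta\le s$. The number of central triples is thus

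$$\binom q3-q\binom s2=\frac{q^3-q}{24}=\frac{D_3(q-2)}4\le\frac{D_3(k+3)}4. \tag{4}$$

Put $a(u,v,z)=(u+v+z,\ uv+uz+vz,\ uvz)$. For $p\in\Pi_k^3$, the polynomial $P=p\circ a$ is symmetric and has degree at most $k$ in each variable. Our points are the $a(i,j,l)$, one for each central triple.

To define the weights, let $\sigma(i,j)$ be the representative of $j-i$ modulo $q$ in $[-s,s]$, and set

$$\chi(i,j,l)=\sigma(i,j)+\sigma(j,l)+\sigma(l,i),\qquad \Delta(i,j,l)=(i-j)(j-l)(l-i).$$

Both functions are alternating. The function $\chi$ equals $\pm q$ on central triples and $0$ on all others. Let $\omega_i=\prod_{j\in I,\,j\ne i}(i-j)^{-1}$. By Lagrange interpolation,

$$\sum_{i\in I}\omega_iR(i)=0\qquad\text{for every polynomial }R\text{ of degree at most }q-2. \tag{5}$$

Give $a(i,j,l)$ the weight $\omega_i\omega_j\omega_l\,\Delta(i,j,l)\,\chi(i,j,l)$. This is symmetric in $i,j,l$ and nonzero on central triples. For the resulting configuration $Z$,

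$$6\,\Phi(Z)p=\sum_{(i,j,l)\in I^3}\omega_i\omega_j\omega_l\,(\Delta P)(i,j,l)\,\big[\sigma(i,j)+\sigma(j,l)+\sigma(l,i)\big].$$

Each term in the bracket is independent of one index. In that variable $\Delta P$ has degree at most $k+2\le q-2$. Summing over it first and using (5) gives $\Phi(Z)=0$.

Now let $p\in N(Z)$, so that $P$ and its gradient vanish at every central triple. We claim that $P(i,j,\cdot)\equiv0$ for all distinct $i,j\in I$. We use downward induction on the circular distance $d\in\{1,\dots,s\}$ between $i$ and $j$. By symmetry assume $j\equiv i+d\pmod q$. Consider the elements $l\in I$ with $l\equiv i+e\pmod q$.

- If $s+1\le e\le s+d$, then $\{i,j,l\}$ is central. So $l$ is a double zero of $P(i,j,\cdot)$.
- If $d+1\le e\le s$, then $i$ and $l$ have circular distance $e>d$. So $P(i,j,l)=0$ by induction and symmetry.
- If $s+d+1\le e\le2s$, then $j$ and $l$ have circular distance $q+d-e\in[d+1,s]$. So again $P(i,j,l)=0$.

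The last two ranges are empty when $d=s$, which starts the induction. In every case $P(i,j,\cdot)$ has at least $2d+2(s-d)=q-1>k$ zeros, counted with multiplicity. The claim follows.

For $i\in I$ and real $z$, the polynomial $P(i,\cdot,z)$ now has $q-1>k$ zeros, so it vanishes. Then $P(\cdot,v,z)$ has $q$ zeros for all $v,z$, so $P=0$. The range of $a$ has interior points, and hence $p=0$. Thus $Z$ is a regular zero, and (4) gives (2) for $n=3$.

*Step 4. Two perturbation principles.*

(A) *Suppose that $\Phi(Z_1)=0$ on $\Pi_k$ and that $Z_2$ is a regular zero on $N(Z_1)$. Then $\Pi_k$ has a regular zero whose size is the sum of the sizes of $Z_1$ and $Z_2$.*

Let $A$ be the derivative of $\Phi$ at $Z_1$. Its range is the annihilator of $N(Z_1)$, which contains $\Phi(Z_2)$. Choose $u_0$ with $Au_0+\Phi(Z_2)=0$. Since $\Phi(Z_1)=0$, the map

$$\Psi(\eta,u,Z)=\eta^{-1}\Phi(Z_1+\eta u)+\Phi(Z)$$

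is polynomial, and $\Psi(0,u,Z)=Au+\Phi(Z)$. It vanishes at $(0,u_0,Z_2)$. Its derivative in $(u,Z)$ is onto there, because $N(Z_1)\cap N(Z_2)=\{0\}$.

By the implicit function theorem, for small $\eta\ne0$ there is a zero $(u,Z)$ near $(u_0,Z_2)$ at which this derivative is still onto. This means that $N(Z_1+\eta u)\cap N(Z)=\{0\}$. Divide the weights of $Z_1+\eta u$ by $\eta$ and adjoin $Z$. The result is the required regular zero.

(B) *Let $Z$ be a regular zero on $V$. Let $V_1,V_2,\dots$ be subspaces of $\Pi_k$ such that every limit point of every sequence $p_j\in V_j$ lies in $V$. Then some $V_j$ has a regular zero of the same size as $Z$.*

Pass to a subsequence along which the $V_j$ have a common dimension $r$ and have convergent orthonormal bases. The limits $p^1,\dots,p^r$ are orthonormal and lie in $V$. The equations $\Phi(Z')p^l=0$, $1\le l\le r$, hold at $Z'=Z$, and their derivative in $Z'$ has rank $r$ there. By the implicit function theorem, a nearby solution with derivative of rank $r$ exists after any small change of the $p^l$. This proves (B).

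*Step 5. Raising the dimension.* We prove that for $n\ge4$ and $k\ge0$,

$$M_n(k)\le nM_{n-1}(k)+M_n(k-n-1). \tag{6}$$

Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $X=(c_i;a_i)$ be a regular zero on $\Pi_k^{n-1}$ of least size. Let $e_0=0$, and let $e_1,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^{n-1}$.

As $h\to0$, the linear map

$$p\mapsto\Big(p(a_i),\ \frac{p(a_i+he_j)-p(a_i)}h\Big)_{i;\ 1\le j\le n-1}$$

on $\Pi_k^{n-1}$ tends to $p\mapsto(p(a_i),\nabla p(a_i))_i$, which is injective. We may therefore fix $h>0$ such that no nonzero member of $\Pi_k^{n-1}$ vanishes at all the points $a_i+he_j$, $0\le j\le n-1$.

For $\theta>0$, let $Z_\theta$ have weight $c_i$ at $(a_i+he_j,\ j\theta)$, for all $i$ and $0\le j\le n-1$. It consists of $n$ translates of $X$ lying in parallel hyperplanes, so $\Phi(Z_\theta)=0$.

Let $p_\theta\in N(Z_\theta)$. Since $N(X)=\{0\}$, the polynomial $p_\theta$ vanishes on each hyperplane $y=j\theta$. Hence

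$$p_\theta(x,y)=r_\theta(x,y)\prod_{j=0}^{n-1}(y-j\theta).$$

The vanishing of $\partial_yp_\theta$ at the points of $Z_\theta$ gives $r_\theta(a_i+he_j,j\theta)=0$.

Suppose that $p_\theta\to p$ along a sequence $\theta\to0$. Division by a monic polynomial in $y$ is continuous in the coefficients. So $r_\theta\to r$, where $p=y^nr$ and $r(a_i+he_j,0)=0$ for all $i,j$. By the choice of $h$, we get $r(\cdot,0)=0$. Thus every such limit $p$ lies in

$$V=y^{n+1}\,\Pi^n_{k-n-1}.$$

Take a regular zero on $\Pi^n_{k-n-1}$ of least size. Translate it so that none of its points has $y=0$, and divide each weight by the value of $y^{n+1}$ at its point. This gives a regular zero on $V$. By (B), some $N(Z_\theta)$ has a regular zero of size $M_n(k-n-1)$. Applying (A) with $Z_1=Z_\theta$ proves (6).

Finally we prove (2) for $n\ge4$, by induction on $n$ and then on $k$. We have $\kappa_{n-1}=n$ and $b_n=b_{n-1}+n$, so

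$$nM_{n-1}(k)\le D_{n-1}(k+b_{n-1})\le\frac1{n+1}\sum_{j=k+b_{n-1}}^{k+b_n}D_{n-1}(j)=\frac{D_n(k+b_n)-D_n(k+b_n-n-1)}{n+1}.$$

Also $(n+1)M_n(k-n-1)\le D_n(k+b_n-n-1)$. This holds by induction if $k>n$, and trivially otherwise. Inserting both bounds in (6) gives (2), and Theorem 1 is proved. ∎

The representation (3) is exact, so it also has an algebraic consequence.

**Corollary 2.** *Let $n\ge3$ and $k\ge1$. Over either $\mathbb R$ or $\mathbb C$, let $R_n(k)$ be the least $m$ such that every form of degree $k$ in $n+1$ variables is a linear combination of $m$ $k$-th powers of linear forms. Then*

$$\frac{D_n(k)}{n+1}\le R_n(k)\le\frac{D_n(k+b_n)}{n+1}.$$

*In particular, $R_n(k)=k^n/(n+1)!+O(k^{n-1})$ for fixed $n$.*

**Proof.** Every form of degree $k$ in $(x_0,x)$ is obtained by applying some $\lambda\in\Pi_k^*$ to the polynomial $y\mapsto(x_0+x\cdot y)^k$. By (3) it equals $\sum_ic_i(x_0+a_i\cdot x)^k$, with $M_n(k)$ terms. The complexified derivative of $\Phi$ at a regular zero is also onto, so (3) holds over $\mathbb C$ as well. Now use (2).

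For the lower bound, the combinations of $m$ powers are covered by finitely many polynomial images of a space of dimension $(n+1)m$. ∎

**Remark.** Placing two opposite weights at each point of a generic set gives, by [10], a regular zero of size about $2D_n(k)/(n+1)$. This corresponds to the bound of [11]. Steps 3 to 5 remove the factor 2.

We next prove that the count in Theorem 1 is optimal. The second part of the following theorem tolerates a positive error, which we need for function classes. A *convex body* is a compact convex set with interior points.

**Theorem 3.** *(i) Let $K\subset\mathbb R^n$ be compact with interior points, and let $\kappa_nm<D_n(k)$. Then for every $W$, inequality (1) fails for some $f\in C(K)$.*

*(ii) Let $K$ be a convex body. There is a constant $C=C(K)$ with the following property. Let $k,L\ge2$ be integers, let $D=D_n(k)$, and let $w\ge1$ be continuous on $K$. Suppose that*

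$$\operatorname{dist}(wp,\Sigma_m)<1\qquad\text{for all }p\in\Pi_k\text{ with }\|p\|_K\le4LD. \tag{7}$$

*Then*

$$(n+1)m+b_n\ \ge\ D\,\frac{\log L}{\log L+C\log k}. \tag{8}$$

*The term $b_n$ may be omitted if (7) holds for a single $\Sigma_m(W)$. If $n=1$, then $m\ge D$. A linear space that satisfies (7) in place of $\Sigma_m$ has dimension at least $D$.*

**Proof.** We start with (ii) and use two known results.

- Warren's theorem ([16]): if $r\ge S$, then $r$ real polynomials of degree at most $d$ in $S$ variables take at most $(4edr/S)^S$ sign vectors with no zero entry.
- Markov's inequality on a convex body ([19]): $|\nabla p|\le C_Kk^2\|p\|_K$ on $K$ for all $p\in\Pi_k$.

After a translation, $K$ lies in the positive orthant. Let $K$ contain a ball of radius $r_0$. By convexity, for every $x\in K$ and $0<\tau\le1$, the set $K$ contains a ball of radius $\tau r_0$ lying within distance $\tau\operatorname{diam}K$ of $x$. Hence, for small $h$, every point of $K$ is within $O(h)$ of the mesh $K\cap h\mathbb Z^n$.

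Take $h=c/k^2$ with $c=c(K)$ small. By Markov's inequality, $\|p\|_K$ is at most twice the maximum of $|p|$ on the mesh, for all $p\in\Pi_k$. Choose mesh points $x_1,\dots,x_D$ that maximize the absolute value of the Vandermonde determinant of $\Pi_k$. Their Lagrange polynomials $\ell_j$ are bounded by $1$ on the mesh, so $\|\ell_j\|_K\le2$.

Apply (7) to the polynomials $\sum_j\pm\ell_j$. Since $w\ge1$, the approximants take every pattern of strict signs at $x_1,\dots,x_D$. A proper subspace of $\mathbb R^D$ misses some open orthant, which proves the assertion about linear spaces. For $n=1$, a nonzero member of $\Sigma_m$ is a Gaussian times a sum of at most $m$ real exponentials. By Rolle's theorem it has at most $m-1$ zeros, so alternating signs force $m\ge D$.

For $\nu\in\{1,\dots,L\}^D$, let $p_\nu=2\sum_j\nu_j\ell_j$, so that $\|p_\nu\|_K\le4LD$. Choose $g_\nu\in\Sigma_m$ with $\|g_\nu-wp_\nu\|_K<1$. Then

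$$2\nu_j-1<g_\nu(x_j)/w(x_j)<2\nu_j+1.$$

Therefore the $DL$ quantities

$$g(x_j)-(2l+1)w(x_j),\qquad 1\le j\le D,\quad1\le l\le L, \tag{9}$$

are nonzero at $g=g_\nu$, and their signs determine $\nu$.

Each $x_j$ has the form $h\alpha$, where $\alpha$ is a multi-index with $|\alpha|=O(k^2)$. For $g=\sum_ic_i\gamma_W(\cdot-t_i)$ we have

$$g(h\alpha)=\prod_{a\le b}u_{ab}^{\alpha_a\alpha_b}\ \sum_{i=1}^m\beta_i\prod_{a=1}^nz_{ia}^{\alpha_a},$$

where

$$\beta_i=c_i\gamma_W(t_i),\qquad z_{ia}=e^{2h(Wt_i)_a},\qquad u_{aa}=e^{-h^2W_{aa}},\qquad u_{ab}=e^{-2h^2W_{ab}}\ \ (a<b).$$

So the quantities (9) are polynomials of degree $O(k^4)$ in $S=(n+1)m+b_n$ variables. When $W$ is fixed, $S=(n+1)m$ variables suffice. If $S\ge D$, there is nothing to prove. Otherwise Warren's theorem gives $L^D\le(k^CL)^S$, which is (8).

For (i), suppose that (1) holds for all $f$. Then $\gamma_W\Pi_k$ lies in the closure of $\Sigma_m(W)$ on a closed ball $B\subset K$. We must show that $\kappa_nm\ge D_n(k)$.

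For $n\ge3$ this is trivial if $k\le1$. If $k\ge2$, apply (ii) on $B$ with $W$ fixed and $w=\gamma_W/\min_B\gamma_W$, and let $L\to\infty$.

For $n\le2$, let $x_0$ be the center of $B$. Every $p\in\Pi_k$ is a uniform limit on $B$ of sums of $m$ exponentials. For such a sum $g$, every matrix $[g(x_0+u_a+v_b)]_{a,b}$ has rank at most $m$. The same therefore holds for $p$, provided the vectors $u_a,v_b$ are small.

Take $p(x)=(x-x_0)^\alpha$. We have

$$(u+v)^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta u^\beta v^{\alpha-\beta},$$

and monomials are linearly independent on any ball. So a suitable choice of the $u_a,v_b$ gives rank $\prod_j(\alpha_j+1)$. For $n=1$, the choice $\alpha=k$ yields $m\ge k+1$. For $n=2$, the choice $\alpha=(\lfloor k/2\rfloor,\lceil k/2\rceil)$ yields $m\ge(k+1)(k+2)/4=D_2(k)/2$. ∎

Theorems 1 and 3 together give the size of a network in terms of the required accuracy. Fix a convex body $K$. For a class $\mathcal F\subset C(K)$, let $m(\varepsilon,\mathcal F)$ be the least $m$ such that $\operatorname{dist}(f,\Sigma_m)<\varepsilon$ for all $f\in\mathcal F$. Define $m_W(\varepsilon,\mathcal F)$ in the same way, using $\Sigma_m(W)$. For any sequence $\{W_N\}$, the corresponding number for the networks of [1] lies between $m$ and $m_{W_1}$.

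The analytic classes are defined through Siciak's extremal function

$$G_K(z)=\sup\{|p(z)|^{1/\deg p}\mid p\text{ a nonconstant complex polynomial},\ \|p\|_K\le1\}.$$

For a convex body, $G_K$ is continuous on $\mathbb C^n$, and $U_\rho=\{G_K<\rho\}$ is a bounded neighborhood of $K$ for each $\rho>1$. When $K=[-1,1]$, it is the interior of the Bernstein ellipse. Let $\mathcal A_\rho$ consist of the functions that are holomorphic and bounded by $1$ on $U_\rho$ and real on $K$.

**Corollary 4.** *Let $n\ne2$. For every $W$, as $\varepsilon\to0$,*

$$m(\varepsilon,\mathcal A_\rho)\sim m_W(\varepsilon,\mathcal A_\rho)\sim\frac1{\kappa_n\,n!}\Big(\frac{\log(1/\varepsilon)}{\log\rho}\Big)^n.$$

*For $n=2$, the upper estimate holds with constant $1/4$ and the lower estimate with constant $1/6$. In every dimension, a linear space giving the same accuracy has dimension at least $\frac{1-o(1)}{n!}\big(\log(1/\varepsilon)/\log\rho\big)^n$.*

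**Proof.** Let $E_k(F)$ be the distance on $K$ from $F$ to the complex polynomials of degree at most $k$. The Bernstein–Walsh–Siciak theorem ([20]) states that $\limsup_k E_k(F)^{1/k}\le1/\rho$ for every $F$ holomorphic on $U_\rho$.

Fix $1<\rho_1<\rho$. The uniform boundedness principle on $H^\infty(U_\rho)$ gives $E_k(F)\le C\rho_1^{-k}\|F\|_\infty$. Apply this to $F=f/\gamma_W$ and take real parts. The right side of (1) is then $O(\rho_1^{-k})$, uniformly over $f\in\mathcal A_\rho$. Theorem 1 gives the upper estimates on letting $\rho_1\to\rho$.

For the lower estimates, fix $0<\eta<1$ and put

$$k=\Big\lfloor(1-\eta)\frac{\log(1/\varepsilon)}{\log\rho}\Big\rfloor,\qquad L=\lceil e^{\sqrt k}\rceil.$$

Let $p\in\Pi_k$ with $\|p\|_K\le4LD_n(k)$. For small $\varepsilon$ we have $|\varepsilon p|\le4LD_n(k)\rho^k\varepsilon\le1$ on $U_\rho$, so $\varepsilon p\in\mathcal A_\rho$. Dividing the approximants by $\varepsilon$ gives (7) with $w=1$. The right side of (8) is $(1-o(1))k^n/n!$. Apply Theorem 3(ii) and let $\eta\to0$. ∎

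We now turn to the signals of the sampling theorem, for which [1] proposed counting nodes. Let $\mathcal B_\Omega$ consist of the real functions with $\|f\|_{L^2(\mathbb R^n)}\le1$ whose Fourier transform is supported in $\{|\xi|\le\Omega\}$, where $\Omega>0$. The error is still measured on $K$.

**Corollary 5.** *Let $\Lambda=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For $n\ne2$, as $\varepsilon\to0$,*

$$m(\varepsilon,\mathcal B_\Omega)\sim\frac{\Lambda^n}{\kappa_n\,n!}.$$

*For $n=2$, the upper estimate holds with constant $1/4$ and the lower estimate with constant $1/6$. A linear space giving the same accuracy has dimension at least $(1-o(1))\Lambda^n/n!$.*

**Proof.** For $f\in\mathcal B_\Omega$, the directional derivatives of order $j$ are bounded by $C\Omega^j$. The Taylor polynomial $p$ of degree $k$ therefore satisfies $\|f-p\|_K\le C^{k+1}/(k+1)!$. Fix $0<\eta<1$. This error is below $\varepsilon/2$ when $k=\lceil(1+\eta)\Lambda\rceil$ and $\varepsilon$ is small. Since $\gamma_Wp\to p$ on $K$ as $W\to0$, Theorem 1 gives the upper estimates.

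For the lower estimates, take $k=\lfloor(1-\eta)\Lambda\rfloor$ and $L=\lceil e^{\sqrt k}\rceil$, and define

$$w(x)=2\prod_{a=1}^n\Big(\frac{\sin\tau x_a}{\tau x_a}\Big)^{k+1},\qquad\tau=\frac{\Omega}{\sqrt n\,(k+1)}.$$

As $k\to\infty$, $w\to2$ uniformly on $K$, so eventually $w\ge1$ there. The Fourier transform of $w$ is supported in $\{|\xi|\le\Omega\}$, and hence so is that of $wp$ for every polynomial $p$.

For $0\le j\le k$,

$$\int_{\mathbb R}t^{2j}\Big(\frac{\sin\tau t}{\tau t}\Big)^{2k+2}dt\le\tau^{-2j-1}\int_{\mathbb R}\frac{\sin^2u}{u^2}\,du=\pi\tau^{-2j-1}.$$

The function $G_K$ is bounded on the unit polydisc. By Cauchy's estimates, the absolute values of the coefficients of $p\in\Pi_k$ therefore sum to at most $C^k\|p\|_K$. Together these bounds give $\|wp\|_{L^2}\le(C'k)^k\|p\|_K$.

Now $4LD_n(k)(C'k)^k=\varepsilon^{-(1-\eta)+o(1)}$. So for small $\varepsilon$, we have $\varepsilon wp\in\mathcal B_\Omega$ whenever $\|p\|_K\le4LD_n(k)$. This gives (7). Apply Theorem 3(ii) and let $\eta\to0$. ∎

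**Remark.** A truncated sampling series ranges over a linear space, and so does a network with prescribed centers and widths. For $n\ge3$, on a fixed domain and at high accuracy, either needs asymptotically at least $n+1$ times as many terms as the best Gaussian network. In Corollary 5 the shared matrix is chosen along with the network. In Theorem 1 and Corollary 4 it may be fixed in advance.

## CONCLUSIONS

The density theorem for Gaussian networks has been replaced by the comparison (1), which holds for every continuous function and every fixed matrix. It is true when $\kappa_nm\ge D_n(k+b_n)$. On sets with interior it is false when $\kappa_nm<D_n(k)$. A node is thus worth $1,2,4,5,6,\dots$ polynomial coefficients in dimensions $1,2,3,4,5,\dots$.

Two questions are not settled here. In the plane, the count for (1) is sharp, but the constant in Corollaries 4 and 5 is only located between $1/6$ and $1/4$. Also, the output weights in Step 1 grow as the centers coalesce, and we do not know whether the same node counts can be reached with weights of moderate size.

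## REFERENCES

[1]. Y. Fang, "The Layered Neural Networks with Gaussian Activations," Case Western Reserve University, December 1990.

[2]. J. Park and I. W. Sandberg, "Universal Approximation Using Radial-Basis-Function Networks," Neural Computation, Vol. 3, pp. 246-257, 1991.

[3]. V. Kůrková and P. C. Kainen, "Comparing Fixed and Variable-Width Gaussian Networks," Neural Networks, Vol. 57, pp. 23-28, 2014.

[4]. H. N. Mhaskar, "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," Neural Computation, Vol. 8, pp. 164-177, 1996.

[5]. T. Hangelbroek and A. Ron, "Nonlinear Approximation Using Gaussian Kernels," J. Funct. Anal., Vol. 259, pp. 203-219, 2010.

[6]. W. Erb, T. Hangelbroek and A. Ron, "Anisotropic Gaussian Approximation in $L_2(\mathbb R^2)$," arXiv:1910.10319, 2019.

[7]. "Sharp Gaussian Approximation on the Line," arXiv:2612.31705, 2026.

[8]. C. de Boor and A. Ron, "On Multivariate Polynomial Interpolation," Constr. Approx., Vol. 6, pp. 287-302, 1990.

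[9]. C. Calcaterra and A. Boldt, "Approximating with Gaussians," arXiv:0805.3795, 2008.

[10]. J. Alexander and A. Hirschowitz, "Polynomial Interpolation in Several Variables," J. Algebraic Geom., Vol. 4, pp. 201-222, 1995.

[11]. G. Blekherman and Z. Teitler, "On Maximum, Typical and Generic Ranks," Math. Ann., Vol. 362, pp. 1021-1031, 2015.

[12]. A. De Paris, "The Asymptotic Leading Term for Maximum Rank of Ternary Forms of a Given Degree," Linear Algebra Appl., Vol. 500, pp. 15-29, 2016.

[13]. A. Iarrobino and V. Kanev, Power Sums, Gorenstein Algebras, and Determinantal Loci, Lecture Notes in Mathematics 1721, Springer, 1999.

[14]. J. Migliore and U. Nagel, "Reduced Arithmetically Gorenstein Schemes and Simplicial Polytopes with Maximal Betti Numbers," Adv. Math., Vol. 180, pp. 1-63, 2003.

[15]. J. Herzog, "Ein Cohen-Macaulay-Kriterium mit Anwendungen auf den Konormalenmodul und den Differentialmodul," Math. Z., Vol. 163, pp. 149-162, 1978.

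[16]. H. E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," Trans. Amer. Math. Soc., Vol. 133, pp. 167-178, 1968.

[17]. P. L. Bartlett and R. C. Williamson, "The VC Dimension and Pseudodimension of Two-Layer Neural Networks with Discrete Inputs," Neural Computation, Vol. 8, pp. 625-628, 1996.

[18]. V. E. Maiorov and R. Meir, "On the Near Optimality of the Stochastic Approximation of Smooth Functions by Neural Networks," Adv. Comput. Math., Vol. 13, pp. 79-103, 2000.

[19]. D. R. Wilhelmsen, "A Markov Inequality in Several Dimensions," J. Approx. Theory, Vol. 11, pp. 216-220, 1974.

[20]. J. Siciak, "On Some Extremal Functions and Their Applications in the Theory of Analytic Functions of Several Complex Variables," Trans. Amer. Math. Soc., Vol. 105, pp. 322-357, 1962.
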